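# MINIMAX GAINS FROM PANEL LENGTH IN HIGH-DIMENSIONAL CORRELATED RANDOM EFFECTS MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much precision additional time periods can deliver in the high-dimensional correlated random effects model of Kock (2016). Individuals are i.i.d., covariates are strictly exogenous, covariates and errors are subgaussian period by period, and the second moment matrix is well conditioned uniformly in $T$. No mixing is assumed, and the errors may be heteroskedastic and arbitrarily dependent over time.

The answer depends on a number $k\in\{1,\dots,T\}$ which bounds, up to a constant, the squared subgaussian norm of the covariate history in the Mundlak-Chamberlain projection. For every $k$ we prove a minimax lower bound for the $s$-sparse coefficients of the $p$ time varying covariates. The within Lasso attains it when $k\log(ep)+k^2\{1+s\log(ep/s)/T\}=o(N)$. For $k=T$, additional periods do not improve the rate. For $k=1$, which covers gaussian covariates, the squared rate is $1/N+s\log(ep/s)/(NT)$, so unrestricted error dependence costs as much as one extra cross sectional parameter.

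For $k=1$, under further sparsity and growth conditions, we also find the minimax rates for single coefficients. The limit on $s\log p$ for root-$N$ estimation is $T\sqrt N$ for a time varying covariate and $T\sqrt N\vee T^2$ for a time invariant one.

*Keywords:* Panel data, correlated random effects, Mundlak-Chamberlain, Lasso, minimax lower bounds, restricted eigenvalues.

*JEL-codes:* C13, C23, C55.

## 1. INTRODUCTION

We consider the panel data model

$$y_{i,t}=w_i'\theta^*+v_{i,t}'\beta^*+c_i^*+\epsilon_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1}$$

where $T\ge2$, $w_i$ is time invariant and $v_{i,t}\in\mathbb R^p$ is time varying. Let $X_i$ collect all covariates of individual $i$. Following Mundlak (1978), Chamberlain (1982) and Kock (2016), the unobserved heterogeneity satisfies

$$E(c_i^*\mid X_i)=\alpha^*+\sum_{t=1}^T\phi_t^{*\prime}v_{i,t}.\tag{2}$$

Kock (2016) proves oracle inequalities and constructs uniformly valid confidence intervals in this model without restricting the time series dependence of the errors. His bounds are those of a cross section of size $N$. An $s$-sparse $\beta^*$ contributes about $s\log(p)/N$ to the squared estimation error, and inference requires $s\log p=o(\sqrt N)$. After his Theorem 1 he remarks that a larger $T$ cannot be expected to help, since dependence over time is unrestricted and the regressors generated by (2) cannot be mixing.

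We show that this remark is correct in the worst case, even for serially uncorrelated covariates. Mixing, however, is not needed to improve on it. The device (2) makes the whole covariate history a regressor, and it suffices to control the tails of that regressor. For gaussian covariates, an eigenvalue condition of the kind Kock imposes already provides this control if it holds uniformly in $T$.

Let the history be subgaussian with constant of order $\sqrt k$. Under the assumptions of Section 2.2 our results are the following.

1. No estimator of $\beta^*$ has worst case squared error of smaller order than
$$r^2=\frac sN\log\Big(1+\frac{k\wedge p}{s}\Big)+\frac{k\,s\log(ep/s)}{NT}.\tag{3}$$
2. The within Lasso attains (3) under the sample size condition (6). For bounded $k$ this condition only asks that $\log p=o(N)$ and $s\log(ep/s)=o(NT)$, so $s$ may be much larger than $N$.
3. The restricted eigenvalue condition behind this result is proved, not assumed. Its proof imposes no dependence structure within individuals beyond joint subgaussianity.
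4. For $k=1$, under the sparsity and growth conditions of Theorems 4 and 5, we obtain matching upper and lower bounds for a single entry of $\beta^*$ and of $\theta^*$.

### 1.1. Related literature

Apart from Kock (2016), the closest work is Belloni et al. (2016). Their Cluster-Lasso has squared error $O_p(s\log(p\vee NT)/(N\imath_T))$, where the information index $\imath_T$ is determined by the covariate with the most persistent score. One such covariate can make $\imath_T$ bounded. They assume that the sample sparse eigenvalues are well behaved and that all penalty loadings are of the same order. For $k=1$, (3) replaces $s\log(p)/N$ by $1/N+s\log(p)/(NT)$ whatever the value of $\imath_T$.

Other panel results that gain from $T$, such as Babii et al. (2023) and Semenova et al. (2023), use weak dependence conditions. Restricted eigenvalues have been verified for independent rows by Rudelson and Zhou (2013) and for stationary gaussian series by Basu and Michailidis (2015). We are not aware of an earlier result at sample size $NT$ under joint subgaussianity alone.

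Our proofs rely on two recent results in probability: the convex order comparison of van Handel (2025) and the log-concave martingale coupling of Hua, Song and Tudose (2026). We use them to decompose the Gram matrix and the score. Several other ingredients are known:

- Penalties that do not dominate the score are analyzed by Sun and Zhang (2013) and Bellec et al. (2018).
- Desparsification is due to Zhang and Zhang (2014) and van de Geer et al. (2014). We choose its weights by optimization, as do Javanmard and Montanari (2014).
- Estimating $\theta^*$ from within residuals goes back to Hausman and Taylor (1981).
- The prior in Lemma 4 is of the type used by Cai and Guo (2017).

Section 2 states the assumptions. Sections 3 and 4 give the upper and lower bounds for $\beta^*$, Section 5 treats single coefficients, and Section 6 concludes. The appendix contains the proofs.

## 2. SETUP AND NOTATION

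### 2.1. Notation

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_2$-, $\ell_1$- and $\ell_\infty$-norms, $\|\cdot\|_0$ for the number of non-zero entries, and $\|\cdot\|_F$ for the Frobenius norm. The $j$th unit vector is $e_j$, and $\iota$ is a $T$-vector of ones. The smallest eigenvalue is $\phi_{\min}$, and $\preceq$ is the positive semidefinite order.

A random vector or matrix $W$ is *$K$-subgaussian* if $E\exp(\langle A,W\rangle^2/K^2)\le2$ for all $\|A\|_F\le1$. For an integer $1\le s\le p$ and a real $m\ge1$, put

$$\ell=\log(ep/s),\qquad \Lambda_p(m)=(m\wedge p)\log\frac{ep}{m\wedge p}.$$

Note that $\Lambda_p(m)\le m\ell$ for $m\geq s$.

Limits are taken as $N\to\infty$, and all other dimensions, including $T$ and $k$, may depend on $N$. All $O_p$ statements are uniform over the class of distributions in question. Positive constants $c,C,C_1,\dots$ depend at most on the number $L$ below.

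### 2.2. The model and the tails of the covariate history

Let $V_i=(v_{i,1},\dots,v_{i,T})'$ and

$$b_i=(1,w_i',v_{i,1}',\dots,v_{i,T}')'\in\mathbb R^q,\qquad \pi^*=(\alpha^*,\theta^{*\prime},\phi_1^{*\prime},\dots,\phi_T^{*\prime})'.$$

With $u_{i,t}=c_i^*-E(c_i^*\mid X_i)+\epsilon_{i,t}$, the model becomes

$$y_i=V_i\beta^*+\iota\, b_i'\pi^*+u_i.$$

Set $z_{i,t}=(b_i',v_{i,t}')'$ and $\Gamma=T^{-1}\sum_tEz_{i,t}z_{i,t}'$. Fix $L\ge10$ and let $k\in\{1,\dots,T\}$.

- **A1)** The pairs $(X_i,u_i)$ are i.i.d. and $E(u_i\mid X_i)=0$.
- **A2)** For each $t$, both $u_{i,t}$ and $(w_i',v_{i,t}')'$ are $L$-subgaussian. The eigenvalues of $\Gamma$ lie in $[1/L,L]$.
- **A3)** The history $b_i$ is $2L\sqrt k$-subgaussian.

Let $\mathcal P_k(s)$ be the class of models satisfying A1–A3 with $\|\beta^*\|_0\le s$.

A1 and A2 correspond to the sampling, tail and eigenvalue conditions of Kock (2016). Here the tail condition is placed on the composite error, and the constants do not depend on $T$. The role of A3 is as follows.

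- For $k=T$ it follows from A2 by the triangle and Cauchy-Schwarz inequalities.
- For jointly gaussian covariates it follows from A2 with $k=1$, because $Eb_ib_i'$ is a principal submatrix of $\Gamma$.
- It holds with bounded $k$ whenever the covariate history equals $B_i\xi_i$, where $\xi_i$ has independent, centered, uniformly subgaussian entries and $B_i$ is an independent random matrix of bounded operator norm.

The last example includes individual specific dynamics and covariance matrices. Such processes need not be ergodic, let alone mixing.

## 3. AN ORACLE INEQUALITY

Let $\tilde V_i=(I-\iota\iota'/T)V_i$, define $\tilde y_i$ likewise, and put

$$\hat\Sigma=\frac1{NT}\sum_i\tilde V_i'\tilde V_i,\qquad \Sigma=E\hat\Sigma.$$

We can write $(v_{i,t}-\bar v_i)'h=z_{i,t}'\gamma$ for a vector $\gamma$ with $\|\gamma\|\geq\|h\|$, where a bar denotes a time average. Hence A2 gives $\phi_{\min}(\Sigma)\ge1/L$. In place of Kock's pooled Lasso we use the within Lasso

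$$\hat\beta\in\arg\min_\beta\ \frac1{2NT}\sum_i\|\tilde y_i-\tilde V_i\beta\|^2+\lambda\|\beta\|_1.\tag{4}$$

The entries of $\hat\Sigma$ may fluctuate at the rate $N^{-1/2}$ however large $T$ is. The first theorem shows that this slow fluctuation can be confined to an average of matrices with bounded operator norm.

**Theorem 1.** *Let $T\geq1$ and let $W_1,\dots,W_N$ be i.i.d. $K$-subgaussian $T\times p$ matrices. Put $\hat\Sigma_W=(NT)^{-1}\sum_iW_i'W_i$ and $\Sigma_W=E\hat\Sigma_W$. On an extension of the probability space there are i.i.d. matrices $M_i$ with $EM_i=\Sigma_W$ and $0\preceq M_i\preceq CK^2I$ such that, for all $m\ge1$,*

$$E\sup_{\|h\|\le1,\ \|h\|_1\le\sqrt m}\Big|h'\Big(\hat\Sigma_W-\frac1N\sum_iM_i\Big)h\Big|\le CK^2\Big(\sqrt{\frac{\Lambda_p(m)}{NT}}+\frac{\Lambda_p(m)}{NT}\Big).\tag{5}$$

*Suppose further that $\phi_{\min}(\Sigma_W)\ge\kappa>0$, $\delta\in(0,1)$ and*

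$$N\ge C\Big(\frac{K^2}{\kappa}\log\frac{2p}\delta+\frac{K^4}{\kappa^2\delta^2}\frac{\Lambda_p(m)}T\Big).$$

*Then, with probability at least $1-\delta$, $h'\hat\Sigma_Wh\ge\kappa\|h\|^2/4$ for all $h$ with $\|h\|_1\le\sqrt m\|h\|$. The constant $C$ is universal.*

For fixed $K$, $\kappa$ and $\delta$, the second requirement on $N$ is the usual one for $NT$ independent rows. The first cannot be dropped. To see this, take gaussian matrices and set each column of each matrix to zero independently with probability $1/2$. If $2^N\le p$, then $\hat\Sigma_W$ has a zero column with probability at least $1-e^{-1}$, for every $T$.

**Theorem 2.** *Suppose that*

$$k\log(ep)+k^2\Big(1+\frac{s\ell}T\Big)=o(N).\tag{6}$$

*There are constants $C_1$ and $c$ such that, for any deterministic $\lambda\ge C_1\sqrt{k\ell/(NT)}$ and uniformly over $\mathcal P_k(s)$,*

$$\|\hat\beta-\beta^*\|=O_p(\rho),\qquad\|\hat\beta-\beta^*\|_1=O_p(\rho^2/\lambda),$$

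*where*

$$\rho^2=s\lambda^2+\frac{1+(k\wedge p)e^{-cN\lambda^2}}N.\tag{7}$$

*In particular, $\|\hat\beta-\beta^*\|=O_p(r)$ if $\lambda=Cr/\sqrt s$, with $r$ as in (3) and $C$ a sufficiently large constant.*

For $k=1$ one may take $\lambda=C_1\sqrt{\log(ep)/(NT)}$, which does not involve $s$. This gives

$$\|\hat\beta-\beta^*\|^2=O_p\Big(\frac1N+\frac{s\log(ep)}{NT}\Big).$$

The penalty is of the order one would use for $NT$ independent observations. It need not dominate the score, some entries of which can be of order $N^{-1/2}$. The proof shows that the part of the score exceeding the penalty is nevertheless small in $\ell_2$-norm.

The proof uses A3 only for $\tilde V_i$, and the eigenvalue condition only through $\phi_{\min}(\Sigma)\ge1/L$. Theorem 2 therefore also covers fixed effects and covariates with a subgaussian permanent individual component.

## 4. A MATCHING LOWER BOUND

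**Theorem 3.** *There is a universal $c>0$ such that, for all $N\geq1$, $T\ge2$, $1\le k\le T$ and $1\le s\le p$,*

$$\inf_{\tilde\beta}\sup_{P\in\mathcal P_k(s)}P\big(\|\tilde\beta-\beta^*\|\ge cr\big)\ge c,$$

*where the infimum is over all estimators. This remains true if it is known that $\pi^*=0$ and $Eb_ib_i'=I$.*

Thus (3) is the minimax rate whenever (6) holds. Its second term says that $T$ periods are worth $T/k$ independent ones. Its first term is the price of unrestricted errors, and is of order $k/N$ when $k\le s$.

At $k=T$ we have $r^2\asymp s\ell/N$. Under A1 and A2 alone, no estimator can therefore gain from $T$ in the worst case. The examples have the same $\Gamma$ for every $k$, so the gain cannot be read off the autocovariances of the covariates.

## 5. SINGLE COEFFICIENTS AND UNIFORMLY VALID CONFIDENCE INTERVALS

In this section $k=1$, so $r^2\asymp1/N+s\ell/(NT)$. Put $\mu=\sqrt{\log(q)/N}$. For an integer $d\ge1$, let $\mathcal P_1(s,d)$ consist of the models in $\mathcal P_1(s)$ for which

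$$\sum_{j=1}^q\min(1,|\pi_j^*|/\mu)\le d.\tag{8}$$

This covers both notions of sparsity in Kock (2016). It holds if $\|\pi^*\|_0\le d$. It also holds if the coefficients in (2) have $\ell_1$-norm at most $R$ and $\|\theta^*\|_0+R/\mu\le d$.

### 5.1. Constructing the estimators

Take $\lambda=C_1\sqrt{\ell/(NT)}$ in (4). Define

$$\bar s=s+T/\ell,\qquad |z|_*=\sup\{h'z:\|h\|\le1,\ \|h\|_1\le\sqrt{\bar s}\}.$$

*A time varying covariate.* Let $\hat m\in\mathbb R^p$ minimize

$$F_v(m)=r\,|\hat\Sigma m-e_j|_*+\frac1{\sqrt N}\Big(\frac1{NT^2}\sum_i\|\tilde V_im\|^4\Big)^{1/4},$$

and set

$$\check\beta_j=\hat\beta_j+\frac1{NT}\sum_i\hat m'\tilde V_i'(y_i-V_i\hat\beta).$$

*A time invariant covariate.* Let $j_0$ be the position of $\theta_j^*$ in $\pi^*$. Split the individuals into two halves. Compute the within Lasso $\hat\beta^{(1)}$ on the first half, with $N$ replaced by the size of that half. Write $\mathbb E_2$ for the average over the second half, and put $y_i^\circ=\bar y_i-\bar v_i'\hat\beta^{(1)}$. For a sufficiently large constant $C_2$, let

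$$\hat\pi\in\arg\min_\pi\ \tfrac12\mathbb E_2(y^\circ-b'\pi)^2+C_2\mu\|\pi\|_1.$$

Choose real weights $\hat\omega_i$ on the second half to minimize

$$F_w(\omega)=\Big(d\mu+\frac{r^2}{T\mu}\Big)\|\mathbb E_2\,\omega b-e_{j_0}\|_\infty+\frac{(\mathbb E_2\,\omega^4)^{1/4}}{\sqrt N}+r\min\Big\{|\mathbb E_2\,\omega\bar v|_*,\ \sqrt{\frac{\mathbb E_2\,\omega^2}T}\Big\},$$

and set

$$\check\theta_j=\hat\pi_{j_0}+\mathbb E_2\,\hat\omega\,(y^\circ-b'\hat\pi).$$

Both $\hat m$ and $\hat\omega$ are taken to be functions of the covariates only.

### 5.2. Rates

Define

$$\delta_v=\frac1{\sqrt N}+\frac{s\ell}{NT},\qquad \delta_w=\frac1{\sqrt N}+\frac{d\log q}N+\frac1T\min\Big\{\frac{s\ell}N,\sqrt{\frac{s\ell}N}\Big\}.$$

**Theorem 4.** *Suppose that $p\to\infty$, $s\ell=o(NT)$ and $d\log q=o(N)$. Then, for any given $j$ and uniformly over $\mathcal P_1(s,d)$,*

$$\check\beta_j-\beta_j^*=O_p(\delta_v),\qquad\check\theta_j-\theta_j^*=O_p(\delta_w).$$

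**Theorem 5.** *In addition to the conditions of Theorem 4, suppose that $2\le s\le p^{1/3}$, $2\le d\le(Tp)^{1/3}$ and $1\le\dim(w_i)\le Tp$. For $N$ sufficiently large, all estimators $\tilde\beta_j$ and $\tilde\theta_j$ satisfy*

$$\sup_{P\in\mathcal P_1(s,d)}P\big(|\tilde\beta_j-\beta_j^*|\ge c\delta_v\big)\ge\frac15,\qquad\sup_{P\in\mathcal P_1(s,d)}P\big(|\tilde\theta_j-\theta_j^*|\ge c\delta_w\big)\ge\frac15.$$

No sparsity of $\Gamma^{-1}$ is assumed. By Theorem 4, intervals of length proportional to $\delta_v$ and $\delta_w$ achieve any prescribed asymptotic coverage below one, uniformly over the class. These intervals depend on $s$, $d$ and $L$, and we do not claim asymptotic normality.

Conversely, take any interval with uniform coverage at least $0.9$ and apply Theorem 5 to its midpoint. Under some model in the class, its length is at least $2c\delta_v$, respectively $2c\delta_w$, with probability at least $0.1$. In the setting of Theorem 5, uniformly valid intervals of length $O(N^{-1/2})$ therefore exist

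- for $\beta_j^*$ if and only if $s\log p=O(T\sqrt N)$;
- for $\theta_j^*$ if and only if $d\log q=O(\sqrt N)$ and $s\log p=O(T\sqrt N\vee T^2)$.

For intervals of this length, the $\sqrt N$ limit on sparsity in Kock (2016) can thus be relaxed by a factor of at least $T$ for the time varying coefficients. Over our class, it cannot be relaxed for the Mundlak-Chamberlain coefficients when the target is $\theta_j^*$.

## 6. CONCLUSION

Under A1–A3 and (6), the worst case value of a long panel is determined by the subgaussian constant of the covariate history. When that constant is bounded, arbitrary serial dependence and heteroskedasticity of the errors add only $1/N$ to the squared rate for independent observations.

Two questions are left open. We do not know whether the factor $k^2$ in (6) can be reduced to $k$. The rates for single coefficients when $k$ is unbounded also remain to be found.

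## 7. APPENDIX

### 7.1. Gaussian couplings

Write $Y\le_{cx}Z$ if $Ef(Y)\le Ef(Z)$ for all convex $f$. Let $G$ be standard gaussian. We use two results.

**(a)** (van Handel, 2025, Theorem 1.1.) Suppose $Y$ is centered and $P(|\langle a,Y\rangle|>x)\le2e^{-x^2/2}$ for all unit vectors $a$ and all $x\ge0$. Then $Y\le_{cx}CG$ for a universal $C$.

**(b)** (Hua, Song and Tudose, 2026, Proposition 3.3.) Suppose $Y$ is finitely supported and $Y\le_{cx}(1-\varepsilon)G$ for some $\varepsilon\in(0,1)$. Then there is a coupling with $E(G\mid Y)=Y$ in which each conditional law of $G$ given $Y$ has a log-concave density with respect to the standard gaussian measure.

**Lemma 1.** *Let $W$ be centered and $K$-subgaussian. Put $K_0=C_0K$ for a suitable universal $C_0$. Then $W$ can be coupled with a standard gaussian $G$ of the same dimensions so that*

$$W=K_0E(G\mid W),\qquad \operatorname{Cov}(\operatorname{vec}G\mid W)\preceq I.$$

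*Proof.* Regard $W$ and $G$ as vectors. By (a), we can choose $C_0$ so that $Y=W/K_0\le_{cx}G/2$. Let $Y_n$ be the conditional expectations of $Y$ along increasing finite partitions generating $\sigma(Y)$. Then $Y_n\to Y$ almost surely, and $Y_n\le_{cx}G/2$ by Jensen's inequality.

Let $(Y_n,G_n)$ be the coupling in (b). The inequality of Brascamp and Lieb (1976) gives $\operatorname{Cov}(G_n\mid Y_n)\preceq I$. Thus, for unit $a$ and bounded continuous $\varphi\ge0$,

$$E[(G_n-Y_n)\varphi(Y_n)]=0,\qquad E[\langle a,G_n-Y_n\rangle^2\varphi(Y_n)]\le E\varphi(Y_n).$$

The pairs $(Y_n,G_n)$ have bounded fourth moments. A subsequence therefore converges weakly, and both relations pass to the limit. The limit is the required coupling. □

*Proof of Theorem 1.* Multiplying each $W_i$ by an independent random sign changes neither $K$ nor $\hat\Sigma_W$. We may thus assume that $W_i$ is centered. Take independent couplings $(W_i,G_i)$ from Lemma 1, and put

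$$R_i=G_i-W_i/K_0,\qquad M_i=K_0^2\big\{I-E(R_i'R_i\mid W_i)/T\big\}.$$

By Lemma 1,

$$0\le h'E(R_i'R_i\mid W_i)h=\sum_t\operatorname{Var}(e_t'G_ih\mid W_i)\le T\|h\|^2,$$

so $0\preceq M_i\preceq K_0^2I$. Since $E(R_i\mid W_i)=0$, expanding $G_i'G_i$ yields

$$\frac{W_i'W_i}T=M_i+K_0^2\,E\Big(\frac{G_i'G_i}T-I\ \Big|\ W_i\Big).\tag{9}$$

Taking expectations gives $EM_i=\Sigma_W$.

Stack the $G_i$ into an $NT\times p$ standard gaussian matrix $\mathbf G$ and put $\Xi=\mathbf G'\mathbf G/(NT)-I$. By (9) and Jensen's inequality, the left side of (5) is at most $K_0^2E\sup_h|h'\Xi h|$. The index set lies in twice the convex hull of the $\lceil m\rceil$-sparse vectors of norm at most one (Plan and Vershynin, 2013, Lemma 3.1). Hence

$$\sup_h|h'\Xi h|\le4\max_{|J|=m_0}\|\Xi_{J,J}\|_{op},\qquad m_0=2\lceil m\rceil\wedge p.$$

For fixed $J$, the standard bounds on gaussian singular values (Vershynin, 2012, Corollary 5.35) give, with probability at least $1-2e^{-x^2/2}$,

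$$\|\Xi_{J,J}\|_{op}\le2\eta+\eta^2,\qquad\eta=(\sqrt{m_0}+x)/\sqrt{NT}.$$

There are at most $\exp\{C\Lambda_p(m)\}$ sets $J$. A union bound and integration over $x$ prove (5).

Finally, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives

$$P\Big\{\phi_{\min}\Big(\frac1N\sum_iM_i\Big)\le\frac\kappa2\Big\}\le p\exp\Big(-\frac{N\kappa}{8K_0^2}\Big)\le\frac\delta2.$$

Since $\kappa\le K^2$, the condition on $N$ and Markov's inequality show that the supremum in (5) exceeds $\kappa/4$ with probability at most $\delta/2$. The last assertion follows. □

The next lemma is the counterpart of (9) for the score. It places no restriction on the dependence between $W$ and $u$.

**Lemma 2.** *Let $T\geq1$, let $W$ be a $K$-subgaussian $T\times p$ matrix, and let $u\in\mathbb R^T$ satisfy $E(\|u\|^2/T)^4\le\sigma^8$. On an extension of the probability space there are a $\sigma$-field $\mathcal F$, $\mathcal F$-measurable variables $\tau>0$ and $\zeta\in\mathbb R^p$, and a vector $g\sim N(0,I_p)$ independent of $\tau$, such that*

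$$\frac{W'u}T=\frac{\tau}{\sqrt T}E(g\mid\mathcal F)+\zeta,\qquad E\tau^4+E\|\zeta\|^4\le CK^4\sigma^4.$$

*The constant $C$ is universal.*

*Proof.* By scaling, take $\sigma=1$. Multiply $W$ and $u$ by a common independent random sign, so that $W$ is centered and $W'u$ is unchanged. Let $\mathcal F=\sigma(W,u)$.

*Step 1: discretizing $u$.* Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^T$ with $|\mathcal N|\le5^T$. Its convex hull contains the ball of radius $1/2$. Put $n=1+\lfloor\|u\|/\sqrt T\rfloor$, so that $En^8\le2^8$. We can then draw a random $a\in\mathcal N$ with

$$E(a\mid\mathcal F)=\frac{u}{2n\sqrt T}.$$

Given $\mathcal F$, draw $G$ independently of $a$ from its conditional law given $W$ in Lemma 1. With $\tau=2K_0n$,

$$\frac{W'u}T=\frac\tau{\sqrt T}E(G'a\mid\mathcal F).\tag{10}$$

The variable $Z=(n,a)$ is discrete. Put $H(z)=-\log P(Z=z)$. Splitting according to whether $n>e^{x/2}$,

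$$P\{H(Z)>x\}\le2e^{-x/2}+5^Te^{x/2}e^{-x}.$$

It follows that $E\{1+H(Z)\}^4\le CT^4$.

*Step 2: transport to an independent gaussian.* Let $\gamma_p=N(0,I_p)$, and let $\nu_z$ be the law of $G'a$ given $Z=z$. Then $\nu_z\le e^{H(z)}\gamma_p$. We claim that $\nu_z$ and $\gamma_p$ have a coupling whose mean fourth power distance is at most $C\{1+H(z)\}^2$. This is a fourth moment variant, for bounded densities, of the transport inequality of Talagrand (1996).

By Kantorovich duality (Villani, 2003, Theorem 1.3), it suffices to bound $\int f_1\,d\nu_z-\int f_2\,d\gamma_p$ for bounded continuous functions with $f_1(x)-f_2(y)\le\|x-y\|^4$. Let $q_1(t)$ and $q_2(t)$ be the $t$-quantiles of $f_1$ under $\nu_z$ and of $f_2$ under $\gamma_p$. The sets $A=\{f_1\ge q_1(t)\}$ and $B=\{f_2\le q_2(t)\}$ satisfy

$$\gamma_p(A)\ge(1-t)e^{-H(z)},\qquad\gamma_p(B)\ge t.$$

Gaussian concentration (Maurey, 1991) gives $\gamma_p(A)\gamma_p(B)\le\exp\{-\operatorname{dist}(A,B)^2/4\}$. Therefore

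$$q_1(t)-q_2(t)\le\operatorname{dist}(A,B)^4\le16\Big\{H(z)+\log\frac1{t(1-t)}\Big\}^2.$$

Integrating over $t\in(0,1)$ proves the claim.

*Step 3: conclusion.* Using these couplings, construct $g$ with law $\gamma_p$ conditionally on every value of $Z$, and with

$$E(\|G'a-g\|^4\mid Z)\le C\{1+H(Z)\}^2.$$

Then $g$ is independent of $Z$, and hence of $\tau$. Set $\zeta=\tau T^{-1/2}E(G'a-g\mid\mathcal F)$. The decomposition follows from (10). By Jensen's inequality, Cauchy-Schwarz and Step 1,

$$E\|\zeta\|^4\le CK^4T^{-2}E\big[n^4\{1+H(Z)\}^2\big]\le CK^4.$$

The bound on $E\tau^4$ follows from that on $En^8$. □

### 7.2. The oracle inequality

Let $D(z,t)=\{\sum_j(|z_j|-t)_+^2\}^{1/2}$ be the distance from $z$ to the cube $[-t,t]^p$. Its square is convex in $z$, and

$$D(z+z',t+t')\le D(z,t)+D(z',t'),\qquad |h'z|\le D(z,t)\|h\|+t\|h\|_1.\tag{11}$$

If $Ee^{x\xi}\le e^{x^2a/2}$ for all real $x$, then

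$$E(|\xi|-t)_+^2\le\int_0^\infty4y\,e^{-(t+y)^2/(2a)}\,dy\le4a\,e^{-t^2/(2a)}.\tag{12}$$

**Lemma 3.** *Let $(W_i,u_i)$ be i.i.d. pairs as in Lemma 2. Assume $1\le k\le T$, $k^2\le N$, $K\le C\sqrt k$, $\sigma\le C$ and $\max_jE\|W_ie_j\|^4\le CT^2$. Put*

$$S=\frac1{NT}\sum_i(W_i'u_i-EW_i'u_i).$$

*There are constants $C_1$ and $c$, depending only on these bounds, such that $D(S,\lambda/2)=O_p(\rho)$ for $\lambda\ge C_1\sqrt{k\ell/(NT)}$, with $\rho$ as in (7).*

*Proof.* Apply Lemma 2 independently for each $i$, and let $\mathcal F$ be generated by the resulting $\sigma$-fields. Since $E\tau_ig_i=0$,

$$S=E(\xi\mid\mathcal F)+\frac1N\sum_i\zeta_i^\circ,\qquad\xi=\frac1{N\sqrt T}\sum_i\tau_ig_i,\qquad\zeta_i^\circ=\zeta_i-E\zeta_i.$$

By (11), it suffices to bound $D(\cdot,\lambda/4)$ for each of the two terms.

*The gaussian term.* By Chebyshev's inequality, the event $\mathcal E=\{N^{-1}\sum_i\tau_i^2\le C_3k\}$ has probability $1-O(1/N)$ for a suitable $C_3$. It belongs to $\mathcal F$. Given the $\tau_i$, the entries of $\xi$ are centered gaussian, with variance at most $C_3k/(NT)$ on $\mathcal E$. Take $C_1^2\geq32C_3$. Jensen's inequality and (12) give

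$$E\big[1_{\mathcal E}\,D(E(\xi\mid\mathcal F),\lambda/4)^2\big]\le\frac{4C_3kp}{NT}\exp\Big(-\frac{NT\lambda^2}{32C_3k}\Big)\le\frac{4C_3ks}{NT}\le s\lambda^2.$$

*The remainder.* Put $\hat a_j=N^{-1}\sum_i(\zeta_{i,j}^\circ)^2$ and $a_j=E\hat a_j$. The decomposition in Lemma 2 and Cauchy-Schwarz give

$$a_j\le2E(e_j'W_i'u_i/T)^2+2E\tau_i^2/T\le C_4.$$

Combining this with the moment bound of Lemma 2,

$$\sum_ja_j\le C(k\wedge p),\qquad\sum_j\operatorname{Var}(\hat a_j)\le\frac{E\|\zeta_i^\circ\|^4}N\le\frac{Ck^2}N\le C.$$

Let $\varsigma_i$ be independent random signs. By symmetrization, followed by (12) conditionally on the $\zeta_i^\circ$,

$$E\,D\Big(\frac1N\sum_i\zeta_i^\circ,\frac\lambda4\Big)^2\le E\,D\Big(\frac2N\sum_i\varsigma_i\zeta_i^\circ,\frac\lambda4\Big)^2\le\frac{16}N\sum_jE\Big[\hat a_j\exp\Big(-\frac{N\lambda^2}{128\hat a_j}\Big)\Big].$$

If $\hat a_j\le2C_4$, the exponential is at most $e^{-cN\lambda^2}$. If $\hat a_j>2C_4$, then $\hat a_j\le2(\hat a_j-a_j)^2/C_4$. The right side is therefore at most $C\{(k\wedge p)e^{-cN\lambda^2}+1\}/N$. Markov's inequality completes the proof. □

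*Proof of Theorem 2.* Put $h=\hat\beta-\beta^*$ and $S=(NT)^{-1}\sum_i\tilde V_i'u_i$. Demeaning is an orthogonal projection, so $\tilde V_i$ is $2L\sqrt k$-subgaussian and $\|\tilde V_ie_j\|\le\|V_ie_j\|$. A2 supplies the moment bounds of Lemma 3, and A1 gives $ES=0$. Hence $D(S,\lambda/2)=O_p(\rho)$.

Optimality in (4) and sparsity of $\beta^*$ give

$$\tfrac12h'\hat\Sigma h\le S'h+\lambda\big(2\sqrt s\|h\|-\|h\|_1\big).$$

By (11),

$$h'\hat\Sigma h+\lambda\|h\|_1\le\{2D(S,\lambda/2)+4\lambda\sqrt s\}\|h\|\le M\rho\|h\|,\tag{13}$$

where the last inequality holds with arbitrarily high probability for a large fixed $M$.

With $\bar s=s+T/\ell$ we have $\rho^2/\lambda^2\le s+2k/(N\lambda^2)\le C\bar s$. Thus (13) implies $\|h\|_1\le\sqrt m\|h\|$ for $m=CM^2\bar s$. Since $\Lambda_p(m)\le CM^2(s\ell+T)$, Theorem 1 and (6) show that, with probability tending to one, $h'\hat\Sigma h\ge\|h\|^2/(4L)$ throughout this cone. Inserting this in (13) yields

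$$\|h\|\le4LM\rho,\qquad\|h\|_1\le4LM^2\rho^2/\lambda.$$

For the last assertion, let $x=(k\wedge p)/s$ and $\lambda=Cr/\sqrt s$ with $C\ge C_1\vee c^{-1/2}$. Then

$$(k\wedge p)e^{-cN\lambda^2}\le\frac{sx}{1+x}\le s\log(1+x).$$

Also $s\log(1+x)\ge\log2$. Hence $\rho=O(r)$. □

### 7.3. The lower bound for $\beta^*$

If $Eb_ib_i'=I$, then for $\gamma=(\pi',\beta')'$,

$$\gamma'\Gamma\gamma=\|\gamma\|^2+\frac2T\sum_t\phi_t'\beta.$$

The eigenvalues of $\Gamma$ then lie in $[1-T^{-1/2},1+T^{-1/2}]$. Each $z_{i,t}$ is a fixed linear function of $b_i$. Consequently, the eigenvalue condition in A2 holds whenever

$$\tfrac12I\preceq Eb_ib_i'\preceq\tfrac32I.\tag{14}$$

*Proof of Theorem 3.* We use the standard lower bound for sparse estimation. Suppose laws $P_\beta$, indexed by $\beta\in\mathbb R^m$ with $\|\beta\|_0\le s$, satisfy

$$KL(P_\beta,P_{\beta'})\le n\|\beta-\beta'\|^2/2.\tag{15}$$

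Then every estimator has squared error at least $c\Lambda_m(s)/n$ with probability at least $c$ for some $\beta$. For bounded $m$ this follows from two points. For large $m$, put $s'=s\wedge\lfloor m/8\rfloor$. There are $\exp\{c\Lambda_m(s)\}$ binary $s'$-sparse vectors at mutual Hamming distance at least $s'/2$, and Fano's inequality applies after rescaling them. See Tsybakov (2009, Theorem 2.5) and Raskutti et al. (2011).

In both designs below, $c_i^*=0$, $\pi^*=0$ and $w_i$ is standard gaussian. The $\varsigma_t$ are random signs, all primitive variables are independent, and the index $i$ is suppressed.

*Design A.* Divide the periods into $\lceil T/k\rceil$ spells of length at most $k$, and let $l(t)$ be the spell containing $t$. Set

$$v_t=\varsigma_t\xi_{l(t)},\qquad u_t=\varsigma_t\eta_{l(t)},\qquad\xi_l\sim N(0,I_p),\quad\eta_l\sim N(0,1).$$

*Design B.* Let $m=k\wedge p$ and let $\xi$ be uniform on $\{-1,1\}^m$. The first $m$ entries of $v_t$ are $\varsigma_t\xi$, and the remaining entries are standard gaussian. Set $u_t=\varsigma_t\eta$ with $\eta\sim N(0,1)$, and let $\beta^*$ be supported on the first $m$ entries.

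In both designs $E(u\mid X)=0$ and $Ebb'=I$. Within a period, the covariates are independent signs or standard gaussians, and $u_t\sim N(0,1)$. Thus A1 and A2 hold. Conditioning on the signs in Design A, and on $\xi$ in Design B, gives

$$E\exp\langle A,V\rangle\le\exp(k\|A\|_F^2/2).$$

It follows that $b$ is $3\sqrt k$-subgaussian, so A3 holds.

In Design A the data are a function of $N\lceil T/k\rceil$ independent pairs $(\xi_l,\xi_l'\beta^*+\eta_l)$ and of independent variables whose law does not involve $\beta^*$. Hence (15) holds in dimension $p$ with $n=2NT/k$. This gives the second term of (3).

In Design B the same argument, with one pair per individual, gives (15) in dimension $m$ with $n=N$. Since $\Lambda_m(s)\ge s\log(1+m/s)$, this gives the first term. The larger of the two terms is at least $r^2/2$. □

### 7.4. Single coefficients

*Proof of Theorem 4.* Condition (6) holds with $k=1$, and $\lambda\sqrt{\bar s}\asymp r$. By Theorem 2, the error $h$ of either within Lasso satisfies $\|h\|\vee(\|h\|_1/\sqrt{\bar s})=O_p(r)$. Together with (11), this gives, simultaneously for all $z$,

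$$|h'z|\le O_p(r)\,|z|_*,\qquad|z|_*\le D(z,t)+t\sqrt{\bar s}.\tag{16}$$

Let $\sigma_i^2=E(\|u_i\|^2/T\mid X_i)$. By A2, $N^{-1}\sum_i\sigma_i^4=O_p(1)$.

*Step 1: the time varying coefficient.* With $S$ as in the proof of Theorem 2,

$$\check\beta_j-\beta_j^*=\hat m'S-(\hat\Sigma\hat m-e_j)'h.$$

The second term is $O_p(1)F_v(\hat m)$ by (16). Given all covariates, the first term has mean zero and variance at most

$$\frac1{N^2}\sum_i\frac{\|\tilde V_i\hat m\|^2}T\sigma_i^2\le F_v(\hat m)^2\Big(\frac1N\sum_i\sigma_i^4\Big)^{1/2}.\tag{17}$$

Hence $\check\beta_j-\beta_j^*=O_p(1)F_v(\hat m)$.

Let $m^*=\Sigma^{-1}e_j$, so that $\|m^*\|\le L$. By A2, each moment of $\|\tilde V_im^*\|^2/T$ is bounded. Apply Lemma 3 to the pairs $(\tilde V_i,\tilde V_im^*)$ and use (16). This gives $|\hat\Sigma m^*-e_j|_*=O_p(r)$. Therefore

$$F_v(\hat m)\le F_v(m^*)=O_p(r^2+N^{-1/2})=O_p(\delta_v).$$

*Step 2: the Lasso on individual means.* Now let $h=\hat\beta^{(1)}-\beta^*$, so that

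$$y_i^\circ=b_i'\pi^*+\bar u_i-\bar v_i'h.$$

By A2, $E\bar v_i\bar v_i'\preceq(L/T)I$. Independence of the two halves gives

$$\Delta^2:=\mathbb E_2(\bar v'h)^2=O_p(r^2/T).$$

Write $\lambda_b=C_2\mu$. By Bernstein's inequality and a union bound, $\|\mathbb E_2\,b\bar u\|_\infty\le\lambda_b/2$ with probability tending to one.

Let $g=\hat\pi-\pi^*$. By (8), at most $d$ entries of $\pi^*$ exceed $\mu$ in absolute value, and the others have $\ell_1$-norm at most $d\mu$. Thus

$$\|\pi^*\|_1-\|\hat\pi\|_1\le2\sqrt d\|g\|+2d\mu-\|g\|_1.$$

Optimality of $\hat\pi$, Cauchy-Schwarz and the inequality $\Delta x\le\Delta^2+x^2/4$ now give

$$\tfrac14\mathbb E_2(b'g)^2+\tfrac12\lambda_b\|g\|_1\le(\Delta^2+2\lambda_bd\mu)+2\lambda_b\sqrt d\|g\|.$$

If the term in parentheses is the larger one on the right, then $\|g\|_1\le4\Delta^2/\lambda_b+8d\mu$. Otherwise $\|g\|_1\le8\sqrt d\|g\|$. In that case Theorem 1, applied to the $1\times q$ matrices $b_i'$, gives $\|g\|\le C\mu\sqrt d$ with probability tending to one. In either case

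$$\|g\|_1=O_p\Big(d\mu+\frac{r^2}{T\mu}\Big).\tag{18}$$

*Step 3: the time invariant coefficient.* We have

$$\check\theta_j-\theta_j^*=-(\mathbb E_2\,\hat\omega b-e_{j_0})'g+\mathbb E_2\,\hat\omega\bar u-(\mathbb E_2\,\hat\omega\bar v)'h.$$

Bound the first term using (18), and the second as in (17). The third is bounded both by (16) and by $\Delta(\mathbb E_2\,\hat\omega^2)^{1/2}$. Thus $\check\theta_j-\theta_j^*=O_p(1)F_w(\hat\omega)$.

Consider the weights $\omega_i^*=b_i'(Eb_ib_i')^{-1}e_{j_0}$. They are $2L^2$-subgaussian and satisfy $E\omega_i^*b_i=e_{j_0}$. Bernstein's inequality gives $\|\mathbb E_2\,\omega^*b-e_{j_0}\|_\infty=O_p(\mu)$.

Because $j_0$ indexes an entry of $w_i$, we also have $E\omega_i^*\bar v_i=0$. The $1\times p$ matrix $\sqrt T\bar v_i'$ is $2L$-subgaussian. Apply Lemma 3, with one period, to $(\sqrt T\bar v_i',\omega_i^*)$. With (16) this gives

$$|\mathbb E_2\,\omega^*\bar v|_*=O_p\Big(\sqrt{\frac{\bar s\ell}{NT}}\Big)=O_p(r).$$

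Consequently,

$$F_w(\hat\omega)\le F_w(\omega^*)=O_p\Big(d\mu^2+\frac{r^2}T+\frac1{\sqrt N}+\min\Big\{r^2,\frac r{\sqrt T}\Big\}\Big).$$

Since $r\to0$, the minimum dominates $r^2/T$. Substituting $r^2\asymp1/N+s\ell/(NT)$ shows that the right side is $O_p(\delta_w)$. □

For the proof of Theorem 5 we introduce a gaussian building block. Let $f\in\mathbb R^m$ be a unit vector and let $a,\psi\in[0,1/2]$. An *$(a,\psi)$-block* is a centered gaussian vector $(x,\xi,\eta)\in\mathbb R^m\times\mathbb R\times\mathbb R$ with

$$x\sim N(0,I_m),\qquad(\xi,\eta)\sim N(0,I_2),\qquad Ex\xi=af,\qquad Ex\eta=\psi(1-a^2)f.$$

Computing covariances shows that

$$\eta=\psi f'x-a\psi\,\xi+\varepsilon,\tag{19}$$

where $\varepsilon$ is independent of $(x,\xi)$ and has variance at most one.

**Lemma 4.** *Let $s_0$ be an integer with $1\le s_0\le m^{1/3}$. Let $f$ be uniform over the vectors having $s_0$ entries equal to $s_0^{-1/2}$ and all others zero. Given $f$, draw independent $(a_l,\psi_l)$-blocks, where*

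$$\sum_l(a_l^2+\psi_l^2)\le\tfrac16s_0\log m.$$

*Let $\bar P$ be their joint law averaged over $f$, and let $P_0$ be the standard gaussian law. If a parameter equals $0$ under $P_0$ and $-\Delta$ for every $f$, then any estimator, possibly randomized, has error at least $\Delta/2$ with probability at least $1/5$ under one of these laws.*

*Proof.* Let $A$ and $B$ be symmetric with operator norm below one, and let $p_A$ be the density of $N(0,I+A)$. Gaussian integration gives

$$\int p_Ap_B/p_0=\det(I-AB)^{-1/2}.$$

For one block and two vectors $f$ and $\tilde f$, this equals

$$\big[1-\{a^2+\psi^2(1-a^2)^2\}f'\tilde f\big]^{-1}\le\exp\{2(a^2+\psi^2)f'\tilde f\}.$$

For independent $f$ and $\tilde f$, the overlap $J=s_0f'\tilde f$ is hypergeometric. Its moment generating function is bounded by that of the corresponding binomial, so

$$\int\frac{(d\bar P)^2}{dP_0}\le E\,m^{J/3}\le\Big(1+\frac{s_0m^{1/3}}m\Big)^{s_0}\le e.$$

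By Cauchy-Schwarz, $\bar P(\mathcal E)\le\sqrt{eP_0(\mathcal E)}$ for every event $\mathcal E$. Independent randomization does not affect this bound.

Let $\mathcal E$ be the event that the estimator has absolute value at least $\Delta/2$. Either $P_0(\mathcal E)\ge1/5$, or $\bar P(\mathcal E^c)\ge1-\sqrt{e/5}>1/5$. □

*Proof of Theorem 5.* It suffices to treat each term of $\delta_v$ and $\delta_w$ separately. Under the stated conditions, $\ell\asymp\log p$ and $\log q\asymp\log(Tp)$. Covariates not mentioned below are independent standard gaussians.

In cases (i)–(iii), $a,\psi\le1/2$ for large $N$. The covariates are gaussian and satisfy (14). The errors are gaussian, independent of the covariates, and have variance at most two. Hence A1–A3 hold with $k=1$. The null model is obtained by setting $a=\psi=0$.

*(i) The term $s\ell/(NT)$ in $\delta_v$.* Take $m=p-1$, $s_0=s-1$ and

$$a^2=\psi^2=\frac{s_0\log m}{12NT}.$$

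Use one block for each $(i,t)$. Let $\xi$ be the $j$th entry of $v_{i,t}$, let $x$ be its other entries, and let $y_{i,t}=\eta$. By (19), $\pi^*=0$, $\|\beta^*\|_0\le s$ and $\beta_j^*=-a\psi$. Lemma 4 applies with $\Delta=a\psi\asymp s\ell/(NT)$.

*(ii) The term $d\log(q)/N$ in $\delta_w$.* Take $m=Tp$, $s_0=d-1$ and

$$a^2=\psi^2=\frac{s_0\log m}{12N}.$$

Use one block for each $i$. Let $x$ be the stacked $v_{i,t}$, let $w_{i,j}=\xi$, and let $y_{i,t}=\eta+\epsilon_{i,t}$ with independent standard gaussian $\epsilon_{i,t}$. Then $\beta^*=0$, $c_i^*=\psi f'x+\varepsilon$, $\|\pi^*\|_0\le d$ and $\theta_j^*=-a\psi$. Lemma 4 applies with $\Delta\asymp d\log(q)/N$.

*(iii) The last term in $\delta_w$.* Take $m=p$, $s_0=s$ and

$$a^2=\frac1{12}\min\Big\{1,\frac{s\log p}N\Big\},\qquad\psi^2=\frac{s\log p}{12NT}.$$

For each $i$, draw one $(a,\psi)$-block $(x_1,\xi_1,\eta_1)$ and $T-1$ blocks $(x_t,\xi_t,\eta_t)$ of type $(0,\psi)$. The condition of Lemma 4 holds because $N(a^2+T\psi^2)\le\frac16s\log p$.

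Let $O$ be an orthogonal $T\times T$ matrix with first column $\iota/\sqrt T$. Set

$$V_i=O(x_1,\dots,x_T)',\qquad y_i=O(\eta_1,\dots,\eta_T)',\qquad w_{i,j}=\xi_1.$$

By (19),

$$y_i=V_i(\psi f)-\frac{a\psi}{\sqrt T}\,\iota\,w_{i,j}+O(\varepsilon_1,\dots,\varepsilon_T)'.$$

Here $\|\beta^*\|_0=s$ and $\|\pi^*\|_0=1$. Lemma 4 applies with

$$\Delta=\frac{a\psi}{\sqrt T}=\frac1{12T}\min\Big\{\frac{s\log p}N,\sqrt{\frac{s\log p}N}\Big\}.$$

*(iv) The terms $N^{-1/2}$.* For $\beta_j^*$, use Design B with $k=1$, relabelling the first covariate as the $j$th. For $\theta_j^*$, take $y_{i,t}=\theta_j^*w_{i,j}+c_i^*+\epsilon_{i,t}$, with all covariates, $c_i^*$ and $\epsilon_{i,t}$ independent standard gaussians. In both cases the parameter values $0$ and $N^{-1/2}$ give laws with Kullback-Leibler divergence at most $1/2$. By Pinsker's inequality, every estimator has error at least $N^{-1/2}/2$ with probability at least $1/4$ under one of them. □
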